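\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bd}[1]{\mathbf{#1}}
\newcommand{\A}{\bd A}\newcommand{\B}{\bd B}\newcommand{\D}{\bd D}
\newcommand{\G}{\bd G}\newcommand{\J}{\bd J}\newcommand{\M}{\bd M}
\newcommand{\W}{\bd W}\newcommand{\Y}{\bd Y}\newcommand{\I}{\bd I}
\newcommand{\Hb}{\bd H}\newcommand{\Tb}{\bd T}
\newcommand{\x}{\bd x}\newcommand{\y}{\bd y}\newcommand{\z}{\bd z}
\newcommand{\w}{\bd w}\newcommand{\p}{\bd p}\newcommand{\q}{\bd q}
\newcommand{\g}{\bd g}\newcommand{\hb}{\bd h}\newcommand{\e}{\bd e}
\newcommand{\ub}{\bd u}\newcommand{\vb}{\bd v}\newcommand{\rb}{\bd r}
\newcommand{\db}{\bd d}\newcommand{\mb}{\bd m}
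\newcommand{\xib}{\boldsymbol\xi}\newcommand{\phib}{\boldsymbol\phi}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\sM}{\mathsf M}\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}\newcommand{\sO}{\mathsf O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Global Convergence of an AMP Variant to the LASSO Solution\\
for Heavy-Tailed Matrices in Finite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing (AMP) is a fast solver for $\ell_1$ regularized least squares (LASSO), but most of its guarantees send the dimension to infinity before the iteration number. We ask for which matrices with independent and identically distributed (i.i.d.) entries it reaches the exact solution at a large, fixed dimension. For standardized entries $X$ with a density, a sparse signal, and a stable state evolution, we show that AMP converges with probability tending to one if and only if $s^4\PP(|X|>s)\to0$. We then propose an AMP variant that handles the large entries implicitly. For every entry distribution with mean zero and finite variance, and for every sampling ratio, noise level and regularization parameter, a calibrated version converges from zero to the exact LASSO solution. Its error decays geometrically with any prescribed factor above $\sqrt b$, where $b<1$ is the limiting number of selected variables per measurement. This is the Chebyshev rate for Gaussian least squares on a known support of the same size. The guarantee still holds when a block with sublinearly many rows and columns is chosen adversarially, with no bound on its entries.
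\end{abstract}

\section{Introduction}

Given a matrix $\A\in\R^{n\times N}$, data $\y\in\R^n$ and a parameter $\gamma>0$, the least absolute shrinkage and selection operator (LASSO) is
\begin{equation}
\x^*\in\argmin_{\x\in\R^N}\Big\{\tfrac12\|\y-\A\x\|_2^2+\gamma\|\x\|_1\Big\}.
\label{eq:lasso}
\end{equation}
Approximate message passing (AMP)~\cite{DMM09} attacks \eqref{eq:lasso} with one product by $\A$ and one by $\A^T$ per iteration. For Gaussian $\A$ its iterates $\x^t$ obey a scalar recursion called state evolution~\cite{BM11}, and Bayati and Montanari~\cite{BM12} deduced that $\lim_{t}\lim_{N}\|\x^t-\x^*\|_2^2/N=0$. This does not say whether $\x^t\to\x^*$ for any one matrix.

Ma, Kang, Silverstein and Baron~\cite{MKSB} took up that question. Building on the primal-dual view of AMP in~\cite{RSFS19}, they used a stepsize schedule whose equilibria solve \eqref{eq:lasso} exactly. They added a parameter $e<4/(\sigma_{\max}^2(\A)+2)$ and proved local stability of the resulting algorithm, eAMP. They also argued that AMP itself ($e=1$) is locally stable for large i.i.d.\ matrices with a finite fourth moment. That argument applies a limit theorem for i.i.d.\ matrices to the columns selected by the LASSO, although the selection depends on $\A$. Global convergence was left open. Moreover, eAMP slows down as $\sigma_{\max}(\A)$ grows, and for heavy-tailed entries this norm grows with the dimension.

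Other work goes in two directions. For Gaussian matrices, state evolution has been extended to $o(\log N/\log\log N)$ iterations~\cite{RV18} and to $N/\log^4N$ iterations~\cite{LW24}. In $\mathbb Z_2$ synchronization, the stability of an AMP fixed point at finite $N$ has been studied with Gaussian tools~\cite{CFM23,Cel24}. For non-Gaussian matrices, state evolution is known for a fixed or slowly growing number of iterations~\cite{BLM15,CL21,WZF24,Han24}, and the recent preprint~\cite{DK26} treats universality under a fourth-moment tail condition. Ivkov and Schramm~\cite{IS24} approximate a fixed number of AMP iterations when a small principal minor of a sub-Gaussian matrix is corrupted. To our knowledge, none of the non-Gaussian results lets $t\to\infty$ at fixed $N$. The present work adds the following.

\noindent$\bullet$ We propose an AMP variant and prove that it converges to $\x^*$ from zero, with an explicit geometric bound that holds for all $t$ at once (Proposition~\ref{prop:main}). With a calibrated schedule no stability condition is needed.

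\noindent$\bullet$ The guarantee covers every centered i.i.d.\ ensemble with finite variance, and allows an arbitrary block with $o(N)$ rows and columns. The rate does not depend on $\sigma_{\max}(\A)$, which may be unbounded.

\noindent$\bullet$ For AMP itself we find the exact tail condition for convergence in finite dimensions (Proposition~\ref{prop:iid}).

The proofs rest on one observation. Because of the Onsager term, a perturbation inserted on a small set of coordinates almost never returns to a small set of coordinates. This controls both the changes of support and the large entries. It also forces slowly decaying eigenvectors to be spread out, which lets us move them to a Gaussian matrix, where they can be located.

\section{Proposed Algorithm}
\label{sec:algo}

Write $\A=\M+\B$, where $\B$ collects the troublesome entries. The main example is $B_{ij}=A_{ij}\mathbb I\{|A_{ij}|>1/\log N\}$. Let $\cR$ and $\cC$ be the sets of nonzero rows and columns of $\B$, and let $\eta(u;\theta)=\sign(u)(|u|-\theta)_+$. Algorithm~\ref{algo} multiplies by $\M$ explicitly and treats $\B$ implicitly. Its state is $\vb^t=(\x^t,\z^{t-1},\rb^t_{\cR})$.

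\begin{algorithm}
\caption{Proposed AMP Variant}
\label{algo}
\textbf{Input:} $\M$, $\B$, $\y$, and a schedule for $(b_t,\tau_t)$\\
\textbf{Initialization:} $\x^0=\bd0$, $\z^{-1}=\bd0$, $\rb^0=\bd0$
\begin{algorithmic}
\For{$t=0,1,2,\ldots$}
\State $\p^t=\y-\M\x^t+b_t\z^{t-1}$
\State $z_i^t=\tau_tr_i^t$ for $i\in\cR$, and $z_i^t=p_i^t$ for $i\notin\cR$
\State $\ub^t=\x^t+\M^T\z^t$
\State $\x^{t+1}=\argmin_{\x}\{\gamma\tau_t\|\x\|_1+\frac12\|\x-\ub^t\|_2^2+\frac12\|\p^t-\B\x\|_2^2\}$
\State $\rb^{t+1}=(\p^t-\B\x^{t+1})/\tau_t$
\EndFor
\end{algorithmic}
\end{algorithm}

With time indices dropped, the last two updates say that
\begin{equation}
\p=\tau\rb+\B\x,\qquad \ub\in\x+\gamma\tau\,\partial\|\x\|_1-\tau\B^T\rb .
\label{eq:res}
\end{equation}
Thus $(\p,\ub)\mapsto(\tau\rb,\x)$ is the resolvent of a monotone operator, and it is nonexpansive however large $\B$ is. It acts separately on the block $\cR\cup\cC$ and on each other coordinate, where it is the identity or $\eta(\cdot;\gamma\tau)$.

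Let $\x^*$ solve \eqref{eq:lasso} and put $\rb^*=\y-\A\x^*$. If $\tau_t=1+b_t\tau_{t-1}$, then by \eqref{eq:res} the sequence
\begin{equation}
\vb_*^t=(\x^*,\tau_{t-1}\rb^*,\rb^*_{\cR})
\label{eq:stat}
\end{equation}
satisfies the updates. Conversely, for constant coefficients with $\tau(1-b)=1$, a fixed state has $\z=\tau\rb$, $\rb=\y-\A\x$ and $\A^T\rb\in\gamma\partial\|\x\|_1$. It therefore solves \eqref{eq:lasso}.

\emph{Adaptive schedule.} Set $\tau_0=1$, $b_t=\|\x^t\|_0/n$ and $\tau_t=1+b_t\tau_{t-1}$. For $\B=\bd0$ this gives
\begin{equation}
\z^t=\y-\A\x^t+b_t\z^{t-1},\qquad \x^{t+1}=\eta(\x^t+\A^T\z^t;\gamma\tau_t),
\label{eq:amp}
\end{equation}
which is AMP in the form studied in~\cite{MKSB}; see also~\cite{DMM10}.

\emph{Calibrated schedule.} As in~\cite{BM12}, this schedule uses the law of a signal entry $X_0$, the noise variance $\sigma_w^2$, and $c=\lim n/N$. Let $Z$ be an independent standard Gaussian, let $U=X_0+\sigma Z$, and define
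\[
\beta(\sigma^2,\theta)=\tfrac1c\PP(|U|>\theta),\qquad
\Psi(\sigma^2,\theta)=\Big(\sigma_w^2+\tfrac1c\E(\eta(U;\theta)-X_0)^2,\ \gamma+\theta\beta(\sigma^2,\theta)\Big).
\]
State evolution for thresholds $\theta_t$ is
\begin{equation}
\sigma_0^2=\sigma_w^2+\E X_0^2/c,\quad \beta_0=0,\qquad
\sigma_{t+1}^2=\Psi_1(\sigma_t^2,\theta_t),\quad \beta_{t+1}=\beta(\sigma_t^2,\theta_t).
\label{eq:se}
\end{equation}
By \cite[Props.~1.3, 1.4, Cor.~1.7]{BM12}, $\Psi$ has a fixed point $(\sigma_*^2,\theta_*)$, and the thresholds $\theta_t=\theta_*\sigma_t/\sigma_*$ give $\sigma_t\to\sigma_*$. Put
\[
b=\beta(\sigma_*^2,\theta_*)\in(0,1),\qquad \tau_*=\frac{\theta_*}{\gamma}=\frac1{1-b},\qquad
\Gamma=\nabla\Psi(\sigma_*^2,\theta_*),\qquad \chi(\mu)=\det(\mu\I-\Gamma).
\]
We check below that $\chi(1)>0$. Write $\chi(\mu)/\chi(1)=\alpha_0\mu^2+\alpha_1\mu+\alpha_2$. The schedule has integer parameters $T$ and $\ell\ge3$. It uses $(b_t,\gamma\tau_t)=(\beta_t,\theta_t)$ for $t<T$, and $(b_t,\tau_t)=(b,\tau_*)$ afterwards. At times $t=T+\ell,T+2\ell,\ldots$ it replaces the state by
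\begin{equation}
\alpha_0\vb^t+\alpha_1\vb^{t-1}+\alpha_2\vb^{t-2}.
\label{eq:filter}
\end{equation}
This is classical polynomial extrapolation. It removes the at most two slow modes of the iteration.

\section{Global Convergence Analysis}

\subsection{Assumptions}

We let $N\to\infty$ with $n/N\to c\in(0,\infty)$. ``With high probability'' (w.h.p.) means with probability tending to one, and $o(\cdot)$ is understood in probability. The norm $\|\cdot\|$ is the Euclidean or operator norm.

A \emph{bounded model} is a matrix independent of $(\x_0,\w)$ with i.i.d.\ entries distributed as $\bar X/\sqrt n$, where $\bar X$ is a fixed bounded variable with mean zero and variance one. A matrix $\M$ is \emph{admissible} if for every $\delta>0$ there is a bounded model $\bar\M$ with $\|\M-\bar\M\|\le\delta$ w.h.p. Then $\|\M\|\to1+c^{-1/2}$~\cite{BS10}. Gaussian matrices independent of $(\x_0,\w)$ are admissible, by truncation. We assume:
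\begin{enumerate}
\item $\y=\A\x_0+\w$. The entries of $\x_0$ are i.i.d.\ copies of $X_0$ with $0<\E X_0^2<\infty$. Independently, $\w\sim\mathcal N(\bd0,\sigma_w^2\I)$ with $\sigma_w>0$.
\item $\A=\M+\B$, where $\M$ is admissible and $|\cR|+|\cC|=o(N)$. The matrix $\B$ may depend on $(\M,\x_0,\w)$ in any way.
\end{enumerate}
Let $\rho_*$ be the larger of $\sqrt b$ and the spectral radius of $\Gamma$. For the adaptive schedule only, we need:
\begin{itemize}
\item[(S)] The iterates of $\Psi$ from $(\sigma_0^2,\gamma)$ converge to $(\sigma_*^2,\theta_*)$, and $\rho_*<1$.
\end{itemize}
This is a condition on a two-dimensional recursion. It does not involve the distribution of $\A$.

\begin{prop}
\label{prop:main}
Under Assumptions 1 and 2, the LASSO solution is unique w.h.p., and $\|\x^*\|_0/n\to b$. In each of the following cases there is a constant $C_0$ such that Algorithm~\ref{algo} satisfies
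\begin{equation}
\PP\Big(\|\x^t-\x^*\|\le C_0\rho^t\sqrt N\ \text{ for all }t\ge0\Big)\to1 .
\label{eq:main}
\end{equation}
\begin{enumerate}
\item[(a)] The schedule is calibrated, $\rho\in(\sqrt b,1)$, and first $\ell$, then $T$, is a large enough constant.
\item[(b)] The schedule is adaptive, (S) holds, and $\rho\in(\rho_*,1)$.
\end{enumerate}
The constants $\ell,T,C_0$ depend neither on $N$ nor on $\B$.
\end{prop}

The proof occupies Sections~\ref{sec:se}--\ref{sec:proof}. We first compute $\chi$. At the fixed point let $\Xi=X_0-\eta(U;\theta_*)$ and $\E_*[\,\cdot\,]=\frac1c\E[\,\cdot\,\mathbb I\{|U|>\theta_*\}]$, and put
\[
\omega=-\E_*[Z\Xi]/\sigma_*,\qquad \kappa=\E_*[Z^2-1],\qquad \zeta=\E_*[\Xi^2]/\sigma_*^2\in(0,1).
\]
On $\{|U|>\theta_*\}$ we have $\Xi=\theta_*\sign U-\sigma_*Z$. Differentiation and Gaussian integration by parts then give
\begin{equation}
\Gamma=\begin{bmatrix}\omega&2\sigma_*^2(\zeta-\omega)/\theta_*\\ \theta_*\kappa/(2\sigma_*^2)&\omega-\kappa\end{bmatrix},
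\qquad \chi(\mu)=(\mu-\omega)^2+\kappa(\mu-\zeta).
\label{eq:chi}
\end{equation}
By Cauchy--Schwarz, $\omega^2\le\zeta(b+\kappa)<\zeta(1+\kappa)$. This gives $\chi(1)>0$ when $\kappa\ge0$. When $\kappa<0$, it gives $1-\omega>1-\sqrt{\zeta(1+\kappa)}\ge\sqrt{-\kappa(1-\zeta)}$, so again $\chi(1)>0$.

\emph{Notation.} Constants $C$ depend only on $c,\gamma,\sigma_w$, the law of $X_0$, and any subscripts. Let $|\vb|_2=\|\vb\|/\sqrt n$, $|\vb|_1=\|\vb\|_1/n$ and $\ip{\vb}{\vb'}=\vb^T\vb'/n$. A set $S$ may contain both row and column indices. For vectors and matrices, put
\[
\|\vb\|_{(\eps)}=\max_{|S|\le\eps N}\|\vb_S\|,\qquad \|\Tb\|_{(\eps)}=\max_{|S|,|S'|\le\eps N}\|\Tb_{S,S'}\| .
\]
A random vector is \emph{flat} if $|\vb|_2$ is w.h.p.\ bounded by a constant and, for every $\delta>0$, there is $\eps>0$ with $\|\vb\|_{(\eps)}\le\delta\sqrt n$ w.h.p. The vectors $\x_0$ and $\w$ are flat. Clipping a flat vector at a high level changes it little in $|\cdot|_2$. Hence
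\begin{equation}
\vb\text{ flat},\quad |\e|_2=O(1),\quad |\e|_1=o(1)\quad\Longrightarrow\quad\ip{\vb}{\e}=o(1).
\label{eq:flat}
\end{equation}
In particular, flat vectors that are close in $|\cdot|_1$ are close in $|\cdot|_2$.

\subsection{State Evolution}
\label{sec:se}

Let $\bd a_1,\ldots,\bd a_k\in\R^n$ and $\vb_1,\ldots,\vb_k\in\R^N$. Their \emph{profile} under $\M$ is the pair of empirical laws of $(\w,(\bd a_i),(\M\vb_i))$ over the rows and of $(\x_0,(\vb_i),(\M^T\bd a_i))$ over the columns. The notion comes from action convergence~\cite{BS22}. The next proof is the Lindeberg argument for soft minima~\cite{Cha05,KM11}.

\begin{lemma}
\label{lem:transfer}
Let $\M,\M'$ be admissible. For any fixed number of flat vectors, which may depend on $\M$, there are flat vectors whose profile under $\M'$ is weakly within $o(1)$ of the given profile under $\M$.
\end{lemma}

\begin{proof}
Metrize weak convergence by $\operatorname{dist}(\pi,\pi')^2=\sum_j2^{-j}(\int f_j\,d(\pi-\pi'))^2$, where the $f_j$ and their first three derivatives are bounded by one. First let $\M,\M'$ be bounded models, condition on $(\x_0,\w)$, and restrict the vector entries to a finite grid in $[-L,L]$. There are $e^{O(N)}$ choices of vectors. For a fixed target $\pi$, the function
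\[
F=-\frac1{\vartheta N}\log\sum_{\text{choices}}\exp\big(-\vartheta N\operatorname{dist}(\text{profile},\pi)^2\big)
\]
is within $O(1/\vartheta)$ of the smallest squared distance to $\pi$. A standardized entry $\sqrt nM_{ij}$ affects one row and one column of each profile. So for fixed $\vartheta$, the $m$th derivative of $F$ in that entry is $O(N^{-1-m/2})$ for $m\le3$. Replacing the entries one at a time changes $\E F$ by $O(N^{-1/2})$ in total. The Efron--Stein inequality gives $\operatorname{Var}F=O(1/N)$. Hence the smallest distances for $\M$ and $\M'$ differ by $o(1)$.

W.h.p.\ all these profiles have bounded second moments, so they lie in a fixed compact set. Letting $\pi$ run over a finite net shows that each profile of $\M$ is within $o(1)$ of a profile of $\M'$. The laws of the bounded vectors themselves are then also close in quadratic Wasserstein distance.

In general, clip and round the flat vectors, and approximate both matrices by bounded models. Each step changes the profile arbitrarily little in that distance. A diagonal argument gives vectors for $\M'$ whose laws are within $o(1)$ of the original ones in that distance. They are therefore flat.
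\end{proof}

Thus coordinatewise Lipschitz relations that hold up to $o(1)$ in $|\cdot|_1$ pass from $\M$ to $\M'$, uniformly over bounded parameters. A relation may also contain $\mathbb I\{|u_j|>\theta_*\}$, provided the limiting law of $\ub$ has no atoms.

Fix thresholds for which \eqref{eq:se} gives $(\sigma_t,\theta_t)\to(\sigma_*,\theta_*)$. The \emph{reference iteration} starts from zero and reads
\begin{equation}
\tilde\z^t=\w+\M(\x_0-\tilde\x^t)+\beta_t\tilde\z^{t-1},\qquad
\tilde\ub^t=\tilde\x^t+\M^T\tilde\z^t,\qquad \tilde\x^{t+1}=\eta(\tilde\ub^t;\theta_t).
\label{eq:ref}
\end{equation}
For Gaussian $\M$ we use state evolution in the following form~\cite[Lemma~1]{BM11}. Over finitely many times, the empirical laws of $(\tilde\ub^t-\x_0)_t$ and $(\tilde\z^t-\w)_t$ converge with second moments. The limits are centered Gaussian and independent of the signal and the noise, respectively. Their covariances are $\lim\ip{\tilde\z^s}{\tilde\z^t}$ and $\lim\ip{\tilde\x^s-\x_0}{\tilde\x^t-\x_0}$. Using $\beta_t$ instead of its empirical value changes each iterate by $o(1)$ in $|\cdot|_2$.

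For a pair $(\z,\ub)$, put $\x=\eta(\ub;\theta_*)$ and
\[
\Theta(\z,\ub)=\big((1-b)\z-\w-\M(\x_0-\x),\ \ub-\x-\M^T\z\big).
\]
We call a flat pair an \emph{approximate equilibrium} if $|\Theta|_1=o(1)$, the empirical law of $(\x_0,\ub)$ tends to that of $(X_0,X_0+\sigma_*Z)$, and that of $(\w,\z-\w)$ tends to $\mathcal N(\bd0,\diag(\sigma_w^2,\sigma_*^2-\sigma_w^2))$. Its \emph{active set} is $K=\{j:|u_j|>\theta_*\}$, so $|K|/n\to b$.

\begin{lemma}
\label{lem:se}
Let $\M$ be admissible.
\begin{enumerate}
\item[(a)] The iterates \eqref{eq:ref} at fixed times are flat and have the same limiting laws as for a Gaussian matrix.
\item[(b)] Fix $t$ and $\delta>0$. If a bounded model $\bar\M$ is close enough to $\M$ and $\eps$ is small enough, the following holds w.h.p.\ for all $|S|\le\eps N$. Running \eqref{eq:ref} on $\bar\M$ with the indices in $S$ deleted changes the remaining coordinates, up to time $t$, by at most $\delta$ in $|\cdot|_2$.
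\item[(c)] There is an approximate equilibrium $(\hat\z,\hat\ub)$ with $|\Theta|_2=o(1)$. For each $\delta>0$ and each large fixed $t$, it satisfies $|\tilde\z^t-\hat\z|_2+|\tilde\ub^t-\hat\ub|_2\le\delta$ w.h.p.
\item[(d)] The active sets of any two approximate equilibria of $\M$ differ in $o(N)$ indices.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove flatness and (b) together, one multiplication at a time. Off $S$, the iterates for $\M$ satisfy the reduced recursion up to errors. These are bounded by a constant times $\|\M-\bar\M\|$ plus the $|\cdot|_2$ norms on $S$ of the vectors multiplied so far. Those vectors are flat by induction, and the recursion is Lipschitz. This gives (b) up to the current step.

The next product, restricted to $S$, is therefore close to $\bar\M_{S,S^c}\vb^S$ or its transposed analogue. Here $\vb^S$ comes from the reduced iteration, so it is independent of that block, and $|\vb^S|_2=O(1)$. By Hoeffding's inequality, the inner product of this vector with a fixed unit vector exceeds $\delta\sqrt n$ with probability at most $e^{-c'N}$, where $c'>0$ does not depend on $\eps$. A union bound over $S$ and over a net of unit vectors costs $e^{O(\eps\log(1/\eps))N}$. Hence the next iterate is flat.

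Now transfer the iterates to a Gaussian matrix by Lemma~\ref{lem:transfer}. The new vectors are flat and satisfy the Gaussian recursion up to $o(1)$ in $|\cdot|_1$. The true Gaussian iterates are flat too. By \eqref{eq:flat} and induction, the two families agree up to $o(1)$ in $|\cdot|_2$. This proves (a).

For (c) we argue as in~\cite{Bol14,BM12}. Let $V_{s,t}=\lim_N|\tilde\z^s-\tilde\z^t|_2^2=c\lim_N|\tilde\ub^s-\tilde\ub^t|_2^2$. For centered jointly Gaussian $G,G'$ of equal variance, the Hermite expansion gives $\E(f(G)-f(G'))^2\le\E(G-G')^2\,\E f'(G)^2$. Apply this to $f=\eta(X_0+\cdot\,;\theta_*)$, given $X_0$. We obtain $V_{s+1,t+1}\le bV_{s,t}+o(1)$ as $s,t\to\infty$. Since $V$ is bounded and $b<1$, it follows that $V_{s,t}\to0$. Take $(\hat\z,\hat\ub)$ to be the iterate at a time that grows slowly enough with $N$.

For (d), we have $\ub-\x\in\theta_*\partial\|\x\|_1$. Monotonicity and \eqref{eq:flat} give
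\[
0\le\ip{(\ub-\x)-(\ub'-\x')}{\x-\x'}=\ip{\z-\z'}{\M(\x-\x')}+o(1)=-(1-b)|\z-\z'|_2^2+o(1).
\]
Hence $\ub-\x$ and $\ub'-\x'$ differ by $o(1)$ in $|\cdot|_1$. These vectors are $\ub$ and $\ub'$ clipped at $\pm\theta_*$. So for each $\delta>0$, all but $o(N)$ indices of $K\setminus K'$ have $|u'_j|\in[\theta_*-\delta,\theta_*]$. The limiting law has no atoms, so $|K\setminus K'|=o(N)$. The same holds with the roles exchanged.
\end{proof}

\subsection{Perturbations on Small Sets}

Let $K$ be the active set of an approximate equilibrium. Let $\D=\diag(\mathbb I\{j\in K\})$, let $\M_K$ consist of the columns in $K$, and put $\Hb=\M_K^T\M_K$ and $\W=\M_K\M_K^T$. The linearized iteration with input $\e^t=(\e_1^t,\e_2^t)$ is
\begin{equation}
\phib_1^t=-\M\hb^t+b\g^{t-1},\quad \g^t=\phib_1^t+\e_1^t,\qquad
\phib_2^t=\hb^t+\M^T\g^t,\quad \hb^{t+1}=\D\phib_2^t+\e_2^t .
\label{eq:lin}
\end{equation}
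With $\db^t=(\hb^t,\g^{t-1})$ and $\phib^t=(\phib^t_1,\phib^t_2)$, this defines matrices of bounded norm through
\[
\db^{t+1}=\J\db^t+\bd E\e^t,\qquad \phib^t=\bd F\db^t+\Tb_0\e^t .
\]
For $k\ge1$, the response of $\phib$ to an input $k$ steps earlier is $\Tb_k=\bd F\J^{k-1}\bd E$.

\begin{lemma}
\label{lem:echo}
For every $k\ge0$ and $\delta>0$ there is $\eps>0$ such that, w.h.p.,
\[
\text{(a)}\quad\|\Tb_k\|_{(\eps)}\le\delta,\qquad\qquad
\text{(b)}\quad\|\bd F\J^k\db\|_{(\eps)}\le Cb^{k/2}\|\db\|\ \text{ for all }\db .
\]
The constant $C$ does not depend on $k$.
\end{lemma}

\begin{proof}
(a) Put
\[
\sM=\begin{bmatrix}\bd0&\M\\\M^T&\bd0\end{bmatrix},\quad
\sD=\diag(\I_n,-\D),\quad \sO=\diag(-b\I_n,\I_N),\quad \mathsf V=s\sM-s^2\sO .
\]
Define symmetric matrices $\sN_k$ by the formal series $\sN(s)=\sum_{k\ge1}s^k\sN_k=\sum_{j\ge0}\mathsf V(\sD\mathsf V)^j$. They are analogues of the non-backtracking polynomials in~\cite{FS10}.

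In \eqref{eq:lin} the messages $(\g,\bd0)$ and $(\bd0,-\hb)$ alternate. Each new part of $\phib$ equals $\sM$ times the last message minus $\sO$ times the one before. In the absence of inputs, $\sD$ turns it into the next message. Hence every nonzero block of $\Tb_k$ is, up to sign, a block of $\sN_{2k-1}$, $\sN_{2k}$ or $\sN_{2k+1}$. It suffices to prove (a) for each $\sN_k$, and we use induction.

For $\sN_1=\sM$, pass to a bounded model and use Hoeffding's inequality with a union bound. Let $k\ge2$. Choose $\eps'\le\delta$ with $\|\sN_j\|_{(\eps')}\le\delta$ w.h.p.\ for $j<k$. Lemma~\ref{lem:se}(b)--(d), at a large fixed time, gives a bounded model $\bar\M$ within $\delta$ of $\M$ and a number $\eps\le\eps'$ with the following property. For $|S|\le\eps N$, form $\sD^S$ from the active set of the reduced iteration, with zeros on $S$. Then $\sD^S$ is independent of the rows and columns of $\bar\M$ in $S$. Also, w.h.p.\ every $\sD^S$ differs from $\sD$ in at most $\eps'N$ places.

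Let $\sN'_j$ be built from $(\M,\sD^S)$, and $\sN_j^S$ from $(\bar\M,\sD^S)$. The resolvent identity reads
\[
\sN_j-\sN_j'=\sum_{i=1}^{j-1}\sN'_{j-i}(\sD-\sD^S)\sN_i .
\]
With the induction hypothesis and $\|\M-\bar\M\|\le\delta$, it yields
\begin{equation}
\|(\sN_j-\sN_j^S)_{\cdot,S'}\|\le C_k\delta\qquad\text{for }j\le k,\ |S'|\le\eps'N .
\label{eq:duh}
\end{equation}
Taking singletons for $S'$ shows that the diagonal entries of $\sN_j^S$ are at most $C_k\delta$ in modulus for $j<k$.

Let $\Y=\bar\sM_{S^c,S}$. Since $\sD^S$ vanishes on $S$, the series gives
\[
(\sN_k^S)_{S,S}=\Y^T\mathsf R\Y-\mathbb I\{k=2\}\sO_{S,S},
\]
where $\mathsf R$ is the restriction to $S^c$ of $\sD^S$ if $k=2$, and of $\sD^S\sN^S_{k-2}\sD^S$ if $k\ge3$. The matrix $\Y$ has independent entries and is independent of $\mathsf R$. So the conditional mean of $\Y^T\mathsf R\Y$ is diagonal, with entries $\sum_a\operatorname{Var}(Y_{aj})\mathsf R_{aa}$. For $k\ge3$ these are at most $C_k\delta$ in modulus. For $k=2$ they are within $C\delta$ of $-b$ on rows and of $1$ on columns, and so cancel $\sO$.

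For a unit vector $\vb$, the vector $\Y\vb$ has independent centered entries with sub-Gaussian norm $O(n^{-1/2})$. On the event $\|\mathsf R\|\le C_k$, the Hanson--Wright inequality~\cite{RV13} bounds the probability that $\vb^T\Y^T\mathsf R\Y\vb$ deviates from its mean by $\delta$. The bound is $2e^{-c'N}$, with $c'>0$ independent of $\eps$. Decrease $\eps$ and take a union bound over $S$ and a net of vectors. By \eqref{eq:duh}, all principal blocks of $\sN_k$ of size at most $\eps N$ have norm at most $C_k\delta$. Hence $\|\sN_k\|_{(\eps/2)}\le C_k\delta$, which completes the induction.

(b) Let $P_{-1}=0$, $P_0=1$ and $P_{j+1}(\lambda)=(1+b-\lambda)P_j(\lambda)-bP_{j-1}(\lambda)$. These are rescaled Chebyshev polynomials of the second kind, so $P_k^2=\sum_{j=0}^kb^{k-j}P_{2j}$. Solve \eqref{eq:lin} with a single input on $K$, on the rows, or on $K^c$. This shows that $\I-\M^T\M$ and, for $j\ge1$,
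\[
(P_j-bP_{j-1})(\Hb),\qquad (P_j-P_{j-1})(\W),\qquad \M_{K^c}^T(P_j-P_{j-1})(\W)\M_{K^c}
\]
are blocks of the $\Tb_i$ up to sign. Write $\approx$ for errors that (a) makes arbitrarily small, uniformly over $|S|\le\eps N$. Let $\Lambda$ be either the coordinate embedding of a set $S$ of rows, or $\M_S$ with $S\subset K^c$. Then $\Lambda^TP_j(\W)\Lambda\approx\I$, and the recurrence gives $\Lambda^T\W P_j(\W)\Lambda\approx b\,\mathbb I\{j=0\}\I$. For $S\subset K$ we have $P_j(\Hb)_{S,S}\approx b^j\I$. Therefore
\[
\|P_k(\Hb)_{S,\cdot}\|^2\approx\sum_{j=0}^kb^{k+j}\le\frac{b^k}{1-b},\qquad
\|\Lambda^T\M_KP_k(\Hb)\|^2=\|\Lambda^T\W P_k(\W)^2\Lambda\|\approx b^{k+1}.
\]
Run \eqref{eq:lin} from $\db$ without inputs. Then $\hb^{t+1}=P_t(\Hb)\hb^1-P_{t-1}(\Hb)\bd a$, where $\bd a=P_1(\Hb)\hb^1-\hb^2$. So $\hb_S^{t+1}$ and $\Lambda^T\M\hb^{t+1}$ have norm at most $Cb^{t/2}\|\db\|$ for $t\le k$. Summing $\g^{t+1}=b\g^t-\M\hb^{t+1}$ gives the same bound for $\Lambda^T\g^t$. For $k\ge1$, the vector $\phib^k$ equals $\g^k$ on the rows, $\hb^{k+1}$ on $K$, and $\M_{K^c}^T\g^k$ on $K^c$. This proves (b), the case $k=0$ being trivial.
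\end{proof}

\subsection{Stability around the Equilibrium Point}

The matrix $\J$ maps into the subspace where $\hb$ is supported on $K$. There, the singular value decomposition of $\M_K$ splits $\J$ orthogonally into scalars $b$ and $2\times2$ blocks. As computed in~\cite{MKSB}, the block of an eigenvalue $\lambda$ of $\Hb$ has characteristic equation
\begin{equation}
\mu^2-(1+b-\lambda)\mu+b=0 .
\label{eq:quad}
\end{equation}
In particular, eigenvalues of modulus above $\sqrt b$ are real.

\begin{lemma}
\label{lem:spec}
For each $\delta>0$, w.h.p.\ $\J$ has no eigenvalue with both $|\mu|\ge\sqrt b+\delta$ and $|\chi(\mu)|\ge\delta$. Consequently, for each fixed $t$, w.h.p.,
\begin{equation}
\|\J^t\|\le C(t+1)\rho_*^t,\qquad \|\chi(\J)\J^t\|\le C(t+1)b^{t/2}.
\label{eq:power}
\end{equation}
\end{lemma}

\begin{proof}
Let a block $\J'$ have eigenvalues with $|\mu_2|\le\sqrt b\le|\mu_1|$. For a polynomial $f$ we have $f(\J')=f(\mu_2)\I+f[\mu_1,\mu_2](\J'-\mu_2\I)$, where the bracket is a divided difference. For $f(\mu)=\chi(\mu)\mu^t$, the norm is at most $Cb^{t/2}+Ct|\chi(\mu_1)||\mu_1|^{t-1}$. The same holds with $\chi$ replaced by $1$. So \eqref{eq:power} follows from the first claim, which we prove in two steps.

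\emph{Step 1: a Gaussian matrix $\G$ and its exact LASSO support.}
Let $\x$ solve the LASSO with matrix $\G$ and data $\G\x_0+\w$. Put $\xib=\x_0-\x$, $\z=\tau_*(\w+\G\xib)$ and $\ub=\x+\G^T\z$. For the calibrated thresholds, $\lim_t\lim_N|\tilde\x^t-\x|_2=0$ \cite[Thm.~1.8]{BM12}. By Lemma~\ref{lem:se}(c), $(\z,\ub)$ is thus an approximate equilibrium. Almost surely it is the only zero of $\Theta$, with $\z\ne\bd0$ and all $|u_j|\ne\theta_*$~\cite{Tib13}.

Given $\x_0$, the value of $\Theta$ at any point with $\z\ne\bd0$ is a nondegenerate Gaussian vector. Also $|\det\nabla\Theta|=(1-b)^{n-|K|}\det\Hb$. In the spirit of~\cite{CFM23}, apply the weighted Kac--Rice formula \cite[Thms.~6.2, 6.4]{AW09} on each region where the signs of $\eta(\ub;\theta_*)$ are constant. It shows that the law of $\G$ given $(\x_0,\w,\z,\ub)$ has density proportional to $\det\Hb$ with respect to $\mathbb Q$. Here $\mathbb Q$ is the Gaussian law conditioned on $\G\xib=(1-b)\z-\w$ and $\G^T\z=\ub-\x$.

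Put $\mb=\z-\w$, $\q=\ub-\x_0$ and $R=\sigma_*^2-\sigma_w^2$. In the limit,
\begin{gather*}
\ip\z\z=\sigma_*^2,\qquad \ip\mb\mb=\ip\mb\z=\ip\xib\xib=R,\qquad \ip\q\xib=-b\sigma_*^2,\\
\ip{\xib}{\D\xib}=\zeta\sigma_*^2<R,\qquad \ip{\q}{\D\xib}=-\omega\sigma_*^2,\qquad \ip{\q}{\D\q}=(b+\kappa)\sigma_*^2 .
\end{gather*}
Under $\mathbb Q$ we have $\G=\bar\G+\bd P_\z^\perp\G'\bd P_{\xib}^\perp$. Here $\G'$ is a fresh Gaussian matrix, $\bd P^\perp$ projects off the indicated vector, and
\[
\bar\G=\frac{\mb\xib^T}{\|\xib\|^2}+\frac{\z\q^T}{\|\z\|^2}+o(1)\frac{\z\xib^T}{n}.
\]
Let $\cV=\operatorname{span}(\z,\mb)$ and $\cU=\operatorname{span}(\xib_K,\q_K)$. Both pairs have nonsingular limiting Gram matrices. Relative to $\cV\oplus\cV^\perp$ and $\cU\oplus\cU^\perp$,
\[
\G_K=\begin{bmatrix}\bar\G_K+o(1)&\Y_1\\ \Y_2&\Y\end{bmatrix}
\]
has independent Gaussian blocks. The entries of $\Y$ are i.i.d.\ $\mathcal N(0,1/n)$. The columns of $\Y_1$ are i.i.d.\ and centered, with covariance $(\I-\z\z^T/\|\z\|^2)/n$ on $\cV$. The rows of $\Y_2$ are i.i.d.\ and centered, with covariance $(\I-\xib_K\xib_K^T/\|\xib\|^2)/n$ on $\cU$.

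We next remove the weight. Write $\det\Hb=\Delta_1\Delta_2$, where $\Delta_1$ is the Gram determinant of the columns in $\cU^\perp$. It is a product of independent scaled chi-squared variables with $n-1,\ldots,n-|K|+2$ degrees of freedom. Hence
\[
\E\Delta_1^2/(\E\Delta_1)^2=\prod_{i=1}^{|K|-2}\Big(1+\frac2{n-i}\Big)\le C .
\]
The factor $\Delta_2$ is the Gram determinant of the other two columns after projecting off those. Given those columns, $\E\Delta_2^2\le C$. Projecting off $\cV$ as well leaves a Wishart matrix with at least $n-|K|$ degrees of freedom and covariance at least $\I/(Cn)$. So $\E\Delta_2\ge1/C$. The density is therefore bounded in $L^2(\mathbb Q)$, and it suffices to argue under $\mathbb Q$.

Let $\sqrt b+\delta\le|\mu|\le C$ and $\lambda=1+b-\mu-b/\mu$. If $\mu$ is an eigenvalue of $\J$, then
\[
\mathcal L(\G_K)=\begin{bmatrix}(1-b/\mu)\I&\G_K\\-\G_K^T&(\mu-1)\I\end{bmatrix}
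\]
is singular. The extreme eigenvalues of $\Y^T\Y$ tend to $(1\pm\sqrt b)^2$, and $\lambda$ stays away from the interval between them. The Marchenko--Pastur law gives $|K|^{-1}\operatorname{tr}(\Y^T\Y-\lambda\I)^{-1}\to1/(\mu-b)$~\cite{BS10}. So $\mathcal L(\Y)^{-1}$ is bounded, and the traces of its two diagonal blocks, divided by $n$, tend to $1$ and $b/\mu$.

Quadratic forms in $\Y_1$ and $\Y_2$ concentrate, and their cross terms vanish. Hence the $4\times4$ Schur complement of $\mathcal L(\Y)$ in $\mathcal L(\G_K)$ converges. The convergence is uniform in $\mu$, by Lipschitz continuity. A null vector $(\g,\hb)\in\cV\times\cU$ of the limit satisfies
\[
\g=\frac b\mu s_2\z-\frac{\ip\xib\hb}R\mb-\frac{\ip\q\hb}{\sigma_*^2}\z,\qquad
\mu\hb=\D(s_1\xib+s_2\q),
\]
where $s_1=(\ip\xib\hb+\ip\mb\g)/R$ and $s_2=\ip\z\g/\sigma_*^2$. Pairing the first equation with $\mb$ and with $\z$ gives
\[
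\mu s_1=\omega s_1-\kappa s_2,\qquad \mu(s_1-s_2)=\zeta s_1-\omega s_2 .
\]
By \eqref{eq:chi} this system has determinant $\pm\chi(\mu)$. If $\chi(\mu)\neq0$, then $s_1=s_2=0$, and hence $\hb=\bd0$ and $\g=\bd0$. Compactness of the range of $\mu$ proves the lemma in this case.

\emph{Step 2: any admissible $\M$ and any approximate equilibrium.}
Suppose that a forbidden eigenvalue $\mu$ exists on an event of nonvanishing probability. Take an eigenvector $\db=(\hb,\g/\mu)$ with $|\db|_2=1$, and set $\db=\bd0$ off that event. Lemma~\ref{lem:echo}(b) gives $\|\bd F\db\|_{(\eps)}\le C(\sqrt b/|\mu|)^k\sqrt n$, with $k$ as large as we wish. Thus $\bd F\db=(\g,\hb+\M^T\g)$ is flat. So is $\hb=\D(\hb+\M^T\g)/\mu$.

Transfer the approximate equilibrium and $(\hb,\g)$ together to $\G$, by Lemma~\ref{lem:transfer}. By Lemma~\ref{lem:se}(d), the new active set differs from that of Step 1 in $o(N)$ indices. From now on $\J,\bd E,\bd F,\Tb_k$ refer to Step 1. We obtain a flat $\db'=(\hb',\g'/\mu)$ with $|\db'|_2=1+o(1)$ and
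\[
\mu\db'=\J\db'+\bd E\e,\qquad |\e|_1=o(1),\qquad |\e|_2\le C,
\]
where $\e=(\g'-\phib_1,\mu\hb'-\D\phib_2)$ and $\phib=\bd F\db'+\Tb_0\e$. Let $S=\{i:|e_i|>1\}$. Then $|S|=o(N)$ and $|\e_{S^c}|_2=o(1)$. Flatness gives $|\e_S|_2\le|\phib_S|_2+o(1)$.

For $f(x)=\chi(x)x^t$, the last display implies
\begin{equation}
\db'=\frac{f(\J)\db'}{f(\mu)}+Q(\J)\bd E\e,\qquad Q(x)=\frac{f(\mu)-f(x)}{(\mu-x)f(\mu)} .
\label{eq:Q}
\end{equation}
Given $\delta'>0$, Step 1 and \eqref{eq:power} make the first term at most $\delta'$ in $|\cdot|_2$ for a large fixed $t$. The matrix $\bd FQ(\J)\bd E$ is a finite combination of the $\Tb_k$ with bounded coefficients. So Lemma~\ref{lem:echo}(a) gives $|\phib_S|_2\le C\delta'+o(1)$. Since $\delta'$ is arbitrary, $|\e|_2=o(1)$. Then \eqref{eq:Q} gives $|\db'|_2\le\delta'+o(1)$, a contradiction.
\end{proof}

\subsection{Convergence to the Equilibrium Point}
\label{sec:proof}

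\begin{proof}[Proof of Proposition~\ref{prop:main}]
In \eqref{eq:ref}, use the calibrated thresholds in case (a) and the thresholds from (S) in case (b). Take $(\hat\z,\hat\ub)$ from Lemma~\ref{lem:se}(c), let $K$ be its active set, and put $\hat\vb=(\eta(\hat\ub;\theta_*),\hat\z,\bd0)$. Let $\Phi$ be one step of Algorithm~\ref{algo} with coefficients $(b,\tau_*)$. For coefficients near $(b,\tau_*)$, both $\ub^t$ and $\vb^{t+1}$ are $C$-Lipschitz functions of $\vb^t$, by \eqref{eq:res}.

\emph{Step 1: reaching a neighborhood of $\hat\vb$.}
The resolvent sends $(\B\x_0,\x_0+\gamma\tau\sign\x_0)$ to $(\bd0,\x_0)$. Hence
\begin{equation}
\big\|\big(\tau_t\rb_{\cR}^{t+1},(\x^{t+1}-\x_0)_{\cC}\big)\big\|
\le\|(\p^t-\B\x_0)_{\cR}\|+\|(\ub^t-\x_0)_{\cC}\|+\gamma\tau_t\sqrt{|\cC|}.
\label{eq:bad}
\end{equation}
Suppose that $\vb^t$ is within $o(1)$ of $(\tilde\x^t,\tilde\z^{t-1},\bd0)$ in $|\cdot|_2$, and that $(b_t,\gamma\tau_t)\to(\beta_t,\theta_t)$. Then $\p^t-\B\x_0$ is within $o(1)$ of the flat vector $\tilde\z^t$. Since $|\cR|=o(N)$, so is $\z^t$. Thus $\ub^t$ is within $o(1)$ of $\tilde\ub^t$, and the right side of \eqref{eq:bad} is $o(\sqrt n)$. Off $\cC$ the update is soft thresholding, and the limiting law has no atoms. So the supposition holds at time $t+1$.

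By induction and Lemma~\ref{lem:se}(c), $\vb^T$ lies w.h.p.\ in any given $|\cdot|_2$ neighborhood of $\hat\vb$ once $T$ is large. The same computation shows that $|\Phi(\hat\vb)-\hat\vb|_2=o(1)$, and that the vector $\ub$ of this step is within $o(1)$ of $\hat\ub$.

\emph{Step 2: contraction over $\ell$ steps.}
Fix $\ell$. Take $\delta$ small in terms of $\ell$, and take $\eps$ from Lemma~\ref{lem:echo} for all $k\le\ell$. Consider two runs with common coefficients that both satisfy
\begin{equation}
|b_t-b|+|\tau_t-\tau_*|+|\ub^t-\hat\ub|_2\le\delta_0,\qquad 0\le t<\ell .
\label{eq:near}
\end{equation}
The estimates below hold w.h.p.\ for all such pairs at once. Write the difference of the states as $\Delta^t=(\db^t,\Delta\rb^t_{\cR})$, and define $\e^t$ so that \eqref{eq:lin} holds. Put $\mathcal N(\Delta)=\|\bd F\db\|_{(\eps)}+\|\Delta\rb_{\cR}\|$.

Let $S_t$ consist of $\cR$, $\cC$, and all $j$ for which $\eta(u_j^t;\gamma\tau_t)$ in either run differs in sign from $\eta(\hat u_j;\theta_*)$. The limiting law of $\hat\ub$ has no atoms, so $|S_t|\le\eps N$ when $\delta_0$ is small. Off $S_t$ we have $\e_1^t=(b_t-b)\g^{t-1}$ and $\e_2^t=\bd0$. On $\cR$ we have $\e_1^t=\tau_t\Delta\rb^t-\phib_1^t$. Nonexpansiveness on $S_t$ gives
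\begin{equation}
\|(\tau_t\Delta\rb_{\cR}^{t+1},\hb^{t+1}_{S_t})\|\le\|\phib^t\|_{(\eps)}+|b_t-b|\,\|\Delta^t\| .
\label{eq:one}
\end{equation}
Since $\phib^t=\bd F\db^t+(\bd0,\M^T\e_1^t)$, it follows that
\begin{equation}
\|\e^t\|+\|\Delta\rb_{\cR}^{t+1}\|\le C\mathcal N(\Delta^t)+C|b_t-b|\,\|\Delta^t\| .
\label{eq:two}
\end{equation}
In particular, all these quantities are at most $C_\ell\|\Delta^0\|$. Now $\bd F\db^t=\bd F\J^t\db^0+\sum_{s<t}\Tb_{t-s}\e^s$, and $\phib^t$ has the further term $\Tb_0\e^t$. Lemma~\ref{lem:echo} therefore gives
\[
\|\bd F\db^t\|_{(\eps)}+\|\phib^t\|_{(\eps)}\le\big(Cb^{t/2}+C_\ell(\delta+\delta_0)\big)\|\Delta^0\| .
\]
Choose $\delta$ and $\delta_0$ with $C_\ell(\delta+\delta_0)\le b^{\ell/2}$. Applying \eqref{eq:one} and then \eqref{eq:two}, we get
\begin{equation}
\mathcal N(\Delta^t)+\|\e^t\|+\|\Delta\rb^{t+1}_{\cR}\|\le Cb^{t/2}\|\Delta^0\|,\qquad t<\ell .
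\label{eq:small}
\end{equation}
Insert \eqref{eq:small} and \eqref{eq:power} into $\db^t=\J^t\db^0+\sum_{s<t}\J^{t-1-s}\bd E\e^s$. In the combination \eqref{eq:filter}, every term gains a factor $\chi(\J)$ except those of $\e^{\ell-2}$ and $\e^{\ell-1}$. These two are bounded directly by \eqref{eq:small}. Hence
\begin{equation}
\|\Delta^\ell\|\le C\ell^2\rho_*^\ell\|\Delta^0\|,\qquad
\Big\|\sum_{i=0}^2\alpha_i\Delta^{\ell-i}\Big\|\le C\ell^2b^{\ell/2}\|\Delta^0\|,
\label{eq:contr}
\end{equation}
with $C$ independent of $\ell$.

\emph{Step 3: the calibrated schedule.}
Take $\ell$ large, so that $C\ell^2b^{\ell/2}\le\min\{\rho^\ell,1/2\}$. Runs of $\Phi$ from a small fixed $|\cdot|_2$ ball around $\hat\vb$ satisfy \eqref{eq:near}. By \eqref{eq:contr}, the map $\sum_i\alpha_i\Phi^{\ell-i}$ is a contraction on this ball. By Step 1 it moves the center by $o(1)$. So it maps the ball into itself, and its iterates converge to a fixed point $\vb_*$ with $|\vb_*-\hat\vb|_2=o(1)$.

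We claim that $\Phi(\vb_*)=\vb_*$. Put $\vb_t=\Phi^t(\vb_*)$ and $\Delta^t=\vb_{t+1}-\vb_t$. Since $\vb_*=\sum_i\alpha_i\vb_{\ell-i}$ and $\sum_i\alpha_i=1$,
\[
\Delta^0=\sum_i\alpha_i\Delta^{\ell-i}+\sum_i\alpha_i\big(\Phi(\vb_*)-\Phi(\vb_{\ell-i})\big).
\]
By \eqref{eq:two}, each difference in the last sum is a common linear function of $\vb_*-\vb_{\ell-i}$, up to an error $C\mathcal N(\vb_*-\vb_{\ell-i})$. The linear parts cancel. Each $\vb_*-\vb_{\ell-i}$ is a fixed combination of $\Delta^{\ell-1}$ and $\Delta^{\ell-2}$. So \eqref{eq:small} and \eqref{eq:contr} give $\|\Delta^0\|\le C\ell^2b^{\ell/2}\|\Delta^0\|$. For large $\ell$ this forces $\Delta^0=\bd0$.

By Section~\ref{sec:algo}, $\vb_*$ yields a LASSO solution $\x^*$. Its vector $\ub$ is within $o(1)$ of $\hat\ub$, so $\|\x^*\|_0/n\to b$. The solutions form a convex set and share one residual. A second solution would therefore give further fixed points arbitrarily close to $\vb_*$, which is impossible. All of this holds in both cases. With Step 1, and the Lipschitz bound between extrapolations, it proves (a).

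\emph{Step 4: the adaptive schedule.}
Take $\ell$ so that also $C\ell^2\rho_*^\ell\le\rho^\ell$. Let $\Delta^t$ be the difference between the algorithm and the run \eqref{eq:stat} with the algorithm's own coefficients. Choose $\delta_1$ small in terms of $\delta_0$, and then $\delta_2$ small in terms of $\delta_1$. By Step 1, for a large fixed $T$ we have w.h.p.
\[
|\Delta^T|_2+|b_T-b|+|\tau_T-\tau_*|\le\delta_2 .
\]
We show by induction that for all $t\ge T$ we have $|b_t-b|\le\delta_1$, $|\tau_t-\tau_*|\le2\tau_*^2\delta_1$, and the inequality in \eqref{eq:near} for both runs. Suppose that this holds up to time $t$. Then \eqref{eq:contr} gives
\begin{equation}
|\Delta^s|_2\le C_\ell\delta_2\rho^{s-T},\qquad T\le s\le t+1 .
\label{eq:geo}
\end{equation}
The run \eqref{eq:stat} has $\ub_*^t=\x^*+\tau_t\M^T\rb^*$. For $j\notin\cC$, the distance from $|u^t_{*,j}|$ to the threshold $\gamma\tau_t$ is $|x_j^*|$ if $x_j^*\ne0$. Otherwise it is $\tau_t(\gamma-|(\M^T\rb^*)_j|)$. In both cases it is at least half of its value at $\tau_*$. These values have a limiting law with no atom at zero. So for small $\delta_2$, \eqref{eq:geo} shows that the supports of $\x^{t+1}$ and $\x^*$ differ in at most $\delta_1n/2$ indices. Thus $|b_{t+1}-b|\le\delta_1$, and
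\[
|\tau_{t+1}-\tau_*|\le(b+\delta_1)|\tau_t-\tau_*|+\tau_*\delta_1\le2\tau_*^2\delta_1 .
\]
Both vectors $\ub^{t+1}$ are then within $C\delta_1+C_\ell\delta_2+o(1)$ of $\hat\ub$. This closes the induction, and \eqref{eq:geo} proves (b).
\end{proof}

\subsection{Random Matrices with i.i.d.\ Entries}

Let $\A$ be independent of $(\x_0,\w)$, with i.i.d.\ entries distributed as $X/\sqrt n$, where $\E X=0$ and $\E X^2=1$. Consider the tail condition
\begin{equation}
\lim_{s\to\infty}s^4\,\PP(|X|>s)=0,
\label{eq:tail}
\end{equation}
which is slightly weaker than $\E X^4<\infty$. We say that AMP \eqref{eq:amp} \emph{converges} if $(\x^t,\z^t,\tau_t)$ has a finite limit.

\begin{prop}
\label{prop:iid}
Suppose that Assumption 1 holds.
\begin{enumerate}
\item[(a)] For every such $X$, some splitting $\A=\M+\B$ satisfies Assumption 2. Under \eqref{eq:tail} one may take $\B=\bd0$. If $\E[X^2\log^2(2+|X|)]<\infty$, one may take $B_{ij}=A_{ij}\mathbb I\{|A_{ij}|>1/\log N\}$. With this choice the update of $\x$ costs $N^{1+o(1)}$ arithmetic operations w.h.p.
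\item[(b)] If $X$ is unbounded and has a density, and $\PP(X_0=0)>0$, then for some $c_0>0$,
\begin{equation}
\PP(\text{AMP converges})\le\exp\big(-c_0\min\{N,\,N^2\PP(|X|>2\sqrt n)\}\big)+o(1).
\label{eq:fail}
\end{equation}
\item[(c)] If $X$ has a density, $\PP(X_0=0)>0$, and (S) holds, then AMP converges w.h.p.\ if and only if \eqref{eq:tail} holds. In that case it satisfies \eqref{eq:main} for every $\rho\in(\rho_*,1)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $X_L$ be $X\mathbb I\{|X|\le L\}$, centered and scaled to variance one. Let $\A_L$ be the corresponding bounded model, and put $v_L=\E(X-X_L)^2$, which tends to zero. Silverstein~\cite{Sil89} proved that for centered i.i.d.\ entries satisfying \eqref{eq:tail}, the normalized operator norm tends in probability to $1+c^{-1/2}$ times the standard deviation. So \eqref{eq:tail} gives $\|\A-\A_L\|\to(1+c^{-1/2})\sqrt{v_L}$, and $\A$ is admissible.

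Under the logarithmic moment condition, the expected number of nonzero entries of $\B$ is at most
\[
N\log^2N\cdot\E\big[X^2\mathbb I\{|X|>\sqrt n/\log N\}\big]=o(N).
\]
The entries of $\M-\A_L$ are i.i.d.\ and bounded by $2/\log N$ for large $N$. They have mean $o(1/n)$ and variance $(v_L+o(1))/n$. We use \cite[Cor.~3.12, Rem.~3.13]{BvH16}. If independent centered entries are bounded by $a$, and all row and column sums of variances are at most $v$, then the norm exceeds $C\sqrt v+s$ with probability at most $(n+N)e^{-s^2/(Ca^2)}$. Hence $\|\M-\A_L\|\le C\sqrt{v_L}+o(1)$.

The nonzero entries of $\B$ form a random bipartite graph with mean degree $o(1)$. Counting trees shows that w.h.p.\ its components have $o(\log N)$ vertices. The update of $\x$ splits over the components, and each is solved by trying its $N^{o(1)}$ sign patterns.

For general $X$, let $L=L_N\to\infty$ so slowly that $\A_L$ is admissible. This is possible by Silverstein's theorem and a diagonal argument. We use \cite[Thm.~1.1]{ReV18}. An $m\times m$ matrix with standardized i.i.d.\ entries has, with probability at least $1-7e^{-\eps m/12}$, an $\eps m\times\eps m$ block whose replacement by zeros leaves norm at most $C\log(1/\eps)\sqrt{m/\eps}$. Apply this to $\A-\A_L$, extended to a square matrix and standardized, with $\eps=\max\{\sqrt{v_L},N^{-1/2}\}$. Let $\B$ be that block of $\A-\A_L$. Then $\|\M-\A_L\|\le C\sqrt\eps\log(1/\eps)\to0$.

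(b) Let $\mathcal E$ be the event that a LASSO solution with support $K$ has $\|\A_K\|\le2$. We bound $\PP(\mathcal E)$, and then show that AMP almost surely fails off $\mathcal E$.

Given $(\A,\x_0)$, the vector $\y$ is Gaussian. By a chi-squared bound and a union bound, for small $\eps$ it is w.h.p.\ at distance at least $\sigma_w\sqrt n/2$ from the span of any $\eps n$ columns. On $\mathcal E$ we have $\gamma\sqrt{|K|}=\|\A_K^T\rb^*\|\le2\|\rb^*\|$. Whether or not $|K|\le\eps n$, we get $\|\rb^*\|\ge c_1\sqrt n$ on $\mathcal E$, apart from an event of vanishing probability.

Let $X_i$ be independent copies of $X$. There is $p>0$ such that
\begin{equation}
\PP\Big(\Big|\sum_iv_iX_i-a\Big|>\gamma\Big)\ge p\qquad\text{whenever }\|\vb\|\ge c_1/2,\ a\in\R .
\label{eq:anti}
\end{equation}
By symmetrization and scaling, it suffices to bound $\PP(|\sum_iv_i(X_i-X_i')|>2\gamma)$ from below for $\|\vb\|=c_1/2$. If $\|\vb\|_\infty$ is below a small constant, use the central limit theorem. Otherwise use the largest coefficient, the unboundedness of $X$, and the symmetry of the other terms.

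Let $\mathcal J$ be the set of columns $j$ that have $x_{0,j}=0$ and an entry of modulus above $2$. Let $P_N$ be the probability that a column has such an entry. Condition on $\mathcal J$, $\x_0$, $\w$ and the other columns. This fixes the residual $\rb'$ of the LASSO without the columns in $\mathcal J$, and those columns remain independent. On $\mathcal E$ we have $K\cap\mathcal J=\emptyset$. So $\rb^*=\rb'$, and $|\bd a_j^T\rb'|\le\gamma$ for each column $\bd a_j$ with $j\in\mathcal J$.

Suppose $\|\rb'\|\ge c_1\sqrt n$. Split the rows into two nearly equal halves, the first carrying at least half of $\|\rb'\|^2$. A large entry falls in the second half with probability at least $P_N/3$, independently of the first half. By \eqref{eq:anti}, each $j\in\mathcal J$ violates its inequality with conditional probability at least $p/3$. Therefore
\[
\PP(\mathcal E)\le\E(1-p/3)^{|\mathcal J|}+o(1)\le\exp\big(-\tfrac p3NP_N\PP(X_0=0)\big)+o(1).
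\]
Since $P_N\ge\frac12\min\{1,n\PP(|X|>2\sqrt n)\}$, this has the form \eqref{eq:fail}.

Now suppose that AMP converges off $\mathcal E$. Then $b_t=(\tau_t-1)/\tau_{t-1}$ is eventually a constant $\bar b<1$, and the limit solves \eqref{eq:lasso}. Almost surely the solution is unique and its inactive constraints are strict~\cite{Tib13}. So the signs of $\x^t$ equal those of $\x^*$ from some time $t_0$ on, and $\bar b=|K|/n>0$. The top eigenvalue $\lambda>4$ of $\A_K^T\A_K$ is almost surely simple. Let $\boldsymbol\psi$ be a unit eigenvector, and put $f_t=\boldsymbol\psi^T(\x^{t+1}-\x^t)_K$. From \eqref{eq:amp},
\[
f_{t+1}=(1+\bar b-\lambda)f_t-\bar bf_{t-1},\qquad t>t_0 .
\]
The characteristic roots satisfy $\mu_1<-1<\mu_2<0$. Since $f_t\to0$, we must have $f_{t_0+1}=\mu_2f_{t_0}$.

This identity holds only on a null set. To see this, prescribe $t_0$ and the sign patterns up to time $t_0+2$; there are countably many choices. The iterates then become polynomials in $(\A,\y)$. So $(f_{t_0+1}-\mu_2f_{t_0})^2$ is real analytic on the open set where $\lambda>4$ is simple. This set is connected, because multiple eigenvalues have codimension at least two.

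Take $\A$ with a single nonzero entry $a>2$, in row $1$ and a column of $K$. The coefficient of $y_1$ in $f_t$ is $a$ times a polynomial in $\lambda=a^2$. For $t\ge t_0$ its constant term is $\tau_t\ne0$. But $\mu_2$ is not a rational function of $\lambda$, since $\bar b>0$. So the analytic function is not identically zero, and its zero set is null. As $(\A,\y)$ has a density, (b) follows.

(c) Sufficiency follows from (a) and Step 4 of the proof of Proposition~\ref{prop:main}. Indeed $\Delta^t\to\bd0$, so the strict inactive constraints make $b_t$ eventually constant, and $\tau_t$ and $\z^t$ converge too. If \eqref{eq:tail} fails, then $X$ is unbounded and $\limsup_NN^2\PP(|X|>2\sqrt n)>0$. Now apply \eqref{eq:fail}.
\end{proof}

\section{Demonstration on Power-Law Matrices}

We compare the algorithms analytically on one example. Let $X$ have a standardized Student distribution with $\nu\in(2,4)$ degrees of freedom, and let $\PP(X_0=0)>0$.

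By \eqref{eq:fail}, the probability that AMP converges tends to zero. The largest entry of $\A$ has order $N^{2/\nu-1/2}$, so eAMP uses $e=O(N^{1-4/\nu})$ in probability. By the characteristic equation in~\cite{MKSB}, its Jacobian has spectral radius at least $\sqrt{1-e}$. Its worst-case local rate therefore corresponds to at least order $N^{4/\nu-1}$ iterations per digit of accuracy.

In contrast, run Algorithm~\ref{algo} with the calibrated schedule and the threshold $1/\log N$. For any fixed $\rho\in(\sqrt b,1)$, it reaches $\|\x^t-\x^*\|\le\epsilon\sqrt N$ within $\log(1/\epsilon)/\log(1/\rho)+O(1)$ iterations. This holds w.h.p.\ for all $\epsilon\in(0,1)$ at once, and each iteration costs asymptotically as much as one of AMP. A Gaussian least squares problem with $bn$ unknowns has limiting condition number $((1+\sqrt b)/(1-\sqrt b))^2$, and its Chebyshev rate is exactly $\sqrt b$.

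\section{Conclusion}

Under the hypotheses of Proposition~\ref{prop:iid}(c), AMP converges to the LASSO solution in large finite dimensions exactly when the matrix entries satisfy \eqref{eq:tail}. Treating a few entries implicitly removes this obstruction. The calibrated variant converges at any rate above $\sqrt b$ for all centered i.i.d.\ ensembles with finite variance, even with an arbitrary sublinear block.

Some limitations remain. The calibrated schedule uses the signal distribution and the noise level, while the adaptive schedule needs (S). We give no rate at which the probability in \eqref{eq:main} tends to one. Without the logarithmic moment condition we bound the number of iterations, but not the cost of finding $\B$ or of the implicit update.

\end{document}
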